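# Semiparametric Bernstein–von Mises theorem and sign symmetry: the threshold 5/4 for wavelet priors in curve alignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the posterior distribution of the shift between two noisy copies of an unknown periodic curve. The prior on the curve is only assumed invariant under sign changes of its coefficients in a smooth, compactly supported wavelet basis. The coefficients may be dependent and non-Gaussian, and the prior may vary with $n$. For every such prior, the Bernstein–von Mises theorem in total variation fails at some curve of Hölder regularity $5/4$. For regularity $5/4<\beta<3/2$, such a prior can satisfy the theorem and contract in $L^2$ at rate $r_n$, at all identifiable curves, if and only if $r_n\gg n^{-(4\beta-3)/(8\beta-4)}$. This is polynomially slower than the minimax rate. Stationary Gaussian priors escape both limitations.

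*Key words and phrases:* Bernstein–von Mises theorem, curve alignment, lower bounds, undersmoothing, wavelet priors.

*AMS Classification:* 62G05, 62G20.

## 1 Introduction

The semiparametric Bernstein–von Mises theorem (BvM) states that the marginal posterior of a parameter is asymptotically normal, with efficient centre and variance. Sufficient conditions are given in [2, 4, 7, 17], and more recently in [12, 19]. A prior that estimates the nuisance function well may nevertheless bias the marginal posterior. Examples of this, for particular priors, appear in [5, 7, 17]; see also [16]. The usual remedy is to undersmooth. Such examples leave open whether undersmoothing is necessary, and whether it always suffices. Here both questions are answered for a large class of priors, in the curve alignment model of Castillo [5].

Let $\mathcal F$ be the space of 1-periodic, square integrable functions with mean zero, and let $0<\tau<1/2$. The observation $X=(Y,Z)$ is
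$$dY(t)=f(t)\,dt+n^{-1/2}dW_1(t),\qquad dZ(t)=f(t-\theta)\,dt+n^{-1/2}dW_2(t),\qquad t\in[0,1],$$
where $W_1,W_2$ are independent Brownian motions. As in [5], the prior is a product $\Pi_n=\pi_\theta\otimes\pi_n$, with $\pi_\theta$ uniform on $[-\tau,\tau]$ and $\pi_n$ a law on $\mathcal F$. The true shift $\theta_0\in(-\tau,\tau)$ is fixed throughout. For a true curve $f_0$, put
$$\tilde I=\frac12\int_0^1 f_0'^2,\qquad \Delta=\frac1{2\tilde I}\int_0^1\big[f_0'(t)\,dW_1(t)-f_0'(t-\theta_0)\,dW_2(t)\big].$$
We say that *BvM holds at $f_0$* if, in total variation norm,
$$\mathbf E_{\theta_0,f_0}\Big\|\Pi_n(\cdot\times\mathcal F\mid X)-\mathcal N\Big(\theta_0+\frac{\Delta}{\sqrt n},\frac1{n\tilde I}\Big)\Big\|\to0 .$$

Let $\pi^\alpha$ be the stationary prior of [5]. Under it the Fourier coefficients are independent centred normal variables, and both coefficients of harmonic $k$ have variance $(2k)^{-1-2\alpha}$. In [5], BvM is proved for $\pi^\alpha$ in a region where $\alpha>1+\sqrt3/2$ and $f_0$ has regularity above $3/2$. It is also shown there that a slight imbalance between sine and cosine variances destroys BvM when the prior oversmooths. That failure can be cured by lowering $\alpha$. The failure described next cannot be cured by any tuning.

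Fix a periodized Daubechies basis whose wavelet and scaling function are $C^3$. For $1<\beta<2$, let $\mathcal C^\beta$ be the set of functions in $\mathcal F$ with Hölder regularity $\beta$ and smallest period 1. The last condition makes $\theta$ identifiable.

**Proposition 1.** *For $\alpha>1$, the prior $\pi^\alpha$ satisfies BvM at every $f_0\in\mathcal C^{5/4}$. Now take any prior on $\mathcal F$ and multiply its wavelet coefficients by independent fair signs. The resulting prior fails BvM at some $f_0\in\mathcal C^{5/4}$. This last assertion is false if $5/4$ is replaced by a larger exponent.*

The second assertion applies in particular to $\pi^\alpha$ itself. So two priors can give the same joint law to the moduli of all wavelet coefficients, and hence to every wavelet Besov norm, while only one of them satisfies BvM on $\mathcal C^{5/4}$.

Proposition 1 follows from Theorems 1 and 2, which are stated and discussed in Section 2. Section 3 proves the lower bound. The appendix, Section 4, shows that Gaussian priors attain it and checks a property of wavelets.

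## 2 Sign-symmetric priors in the curve alignment model

Let $\psi$ be a real orthonormal wavelet arising from a multiresolution analysis with orthonormal scaling function $\varphi$. Both functions are assumed compactly supported and $C^3$. The periodized wavelets $\psi_\lambda$, where $\lambda=(j,k)$, $j\ge0$ and $k$ is taken modulo $2^j$, form an orthonormal basis of $\mathcal F$. We call $j$ the level of $\lambda$, and identify $f$ with its coefficients $(f_\lambda)$. We use the standard equivalences [9, 13]
$$\|f\|_{H^s}^2\asymp\sum_\lambda 4^{js}f_\lambda^2\quad(|s|\le2),\qquad \|f\|_{C^\beta}\asymp\sup_\lambda 2^{j(\beta+1/2)}|f_\lambda|\quad(1<\beta<2).\tag{1}$$

### 2.1 Semiparametric structure

Write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm of $L^2$. Let $Df=f'$ and $T_\theta f=f(\cdot+\theta)$. The notation $x\sim\mathcal N(\mu,I)$ means that $x-\mu$ is a standard white noise on $\mathcal F$.

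Put $y=\sqrt n\,dY$ and $z=\sqrt n\,dZ$. The likelihood with respect to the pure noise law $\mathbf P_0$ is
$$\exp\big(\langle u,x_\theta\rangle-|u|^2/2\big),\qquad u=\sqrt{2n}\,f,\qquad x_\theta=(y+T_\theta z)/\sqrt2 .$$
So the posterior density of $\theta$ is proportional to $\exp\Phi(x_\theta)$ on the support of $\pi_\theta$, where
$$\Phi(x)=\log\int \exp\big(\langle u,x\rangle-|u|^2/2\big)\,d\pi_n(f).\tag{2}$$
In the proofs we translate $Z$ and the support of $\pi_\theta$ so that $\theta_0=0$. Then $y$ and $z$ are independent $\mathcal N(\sqrt nf_0,I)$, and $\tilde I\Delta=\langle Df_0,y-z\rangle/2$.

We say that the posterior *contracts at rate $r_n$ at $f_0$* if $\mathbf E_{\theta_0,f_0}\Pi_n(|f-f_0|>r_n\mid X)\to0$.

### 2.2 Prior

**Condition (S).** There is a level $j_*$ such that every $\pi_n$ is invariant under a change of sign of any one coefficient $f_\lambda$ of level at least $j_*$.

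Nothing else is assumed about the prior. Condition (S) holds for wavelet series with independent symmetric coefficients, whether Gaussian, Laplace, uniform, heavy-tailed [1] or spike-and-slab [10]. It is preserved by mixing over hyperparameters, so it allows a random regularity, scale, truncation or tree of active coefficients [6]. It is also preserved by conditioning on a ball of a wavelet Besov norm.

### 2.3 Main result

For $5/4<\beta<3/2$, set
$$r_n^*=n^{-(4\beta-3)/(8\beta-4)}.$$

**Theorem 1.** *Let $1<\beta<3/2$. There is a probability law $\nu_\beta$ on a bounded subset of $\mathcal C^\beta$, depending only on $\beta$ and $\psi$, such that the following holds for every sequence $(\pi_n)$ satisfying (S).*

*(i) If $\beta\le5/4$, then BvM fails at $\nu_\beta$-almost every $f_0$.*

*(ii) If $\beta>5/4$ and $\liminf r_n/r_n^*<\infty$, then at $\nu_\beta$-almost every $f_0$, BvM and contraction at rate $r_n$ do not both hold.*

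The next theorem shows that both statements are sharp, and that (S) cannot be dropped.

**Theorem 2.** *In (i) and (ii), let $5/4<\beta<3/2$ and let the $f_\lambda$ be a priori independent $\mathcal N(0,\sigma_j^2)$.*

*(i) If $\sigma_j=2^{-j(\alpha+1/2)}$ with $1<\alpha<2\beta-3/2$, then BvM holds at every $f_0\in\mathcal C^\beta$.*

*(ii) If $r_n/r_n^*\to\infty$, there are cut-offs $K_n$ such that, for $\sigma_j=\mathbf 1\{2^j\le K_n\}$, both BvM and contraction at rate $r_n$ hold at every $f_0\in\mathcal C^\beta$.*

*(iii) For $\alpha>1$, the stationary prior $\pi^\alpha$ satisfies BvM at every $f_0\in\mathcal F\cap H^1$ with smallest period 1. If moreover $\alpha<2$ and $f_0\in\mathcal C^\alpha$, the posterior contracts at any rate $r_n\gg n^{-\alpha/(2\alpha+1)}$.*

These results have the following consequences.

- Some prior satisfying (S) has the BvM property on all of $\mathcal C^\beta$ if and only if $\beta>5/4$.
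- For $5/4<\beta<3/2$, undersmoothing is necessary under (S). Indeed $r_n^*$ exceeds the minimax rate $n^{-\beta/(2\beta+1)}$ by a power of $n$. A posterior attaining the minimax rate on $\mathcal C^\beta$ up to logarithms therefore fails BvM $\nu_\beta$-almost everywhere.
- The bad curves do not vary with $n$, and $\nu_\beta$ does not depend on the prior. Hence for $\beta\le5/4$, any countable family of priors satisfying (S) fails BvM at a common curve.

### 2.4 Discussion

*The exponents.* For a Gaussian wavelet prior that retains frequencies up to $K$, the proof of Theorem 2 meets two error terms on the scale $n^{-1/2}$. One is a bias of order at most $\sqrt n\,K^{1-2\beta}$, and the other is a noise of order at most $(K^3/n)^{1/2}$. Both vanish when
$$n^{1/(4\beta-2)}\ll K\ll n^{1/3}.$$
This window is nonempty exactly when $\beta>5/4$, and $r_n^*$ is the value of $\sqrt{K/n}$ at its lower end. Theorem 1 says that no thresholding, hierarchy or dependence compatible with (S) improves on this balance.

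The threshold is also the formal value at $k=1/2$ of the threshold $2k+1/4$ of Bickel and Ritov [3] for estimating $\int (f^{(k)})^2$. Unlike theirs, it does not restrict all estimators, by Theorem 2(iii).

*Relation with the no-bias condition.* Condition (E) of [4, 5] requires the product of two rates to be $o(n^{-1/2})$. One is the contraction rate, and the other is the rate of approximation of the least favourable direction $-f_0'/2$. With the usual rates for a Gaussian series of regularity $\alpha$, this requires $\alpha\wedge\beta+\beta-1>\alpha+1/2$, and so $\beta>3/2$. Under (S), the value $3/2$ can thus be lowered exactly to $5/4$, and it cannot be lowered at all for rate-optimal priors.

*The role of the basis.* Wavelet bases are well known not to be translation invariant [8]. What matters here is that differentiation links each wavelet to wavelets of the next level, whereas in the Fourier basis it only links a sine to its cosine. Under (S), BvM forces the posterior to shrink linked levels by nearly the same factor. That factor tends to 1 at coarse levels. It must then remain close to 1 down to levels that contain almost only noise.

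*Related work.* Robins and Ritov [18] also give a negative result for a whole class of priors. Their mechanism is different: the posterior ignores a known part of the design. Lemma 1 below is a Bayesian relative of Klaassen's theorem [11], by which efficient estimation requires a consistent and nearly unbiased estimator of the influence function. Lemma 3 combines convexity and concentration to control a derivative, a device familiar from spin glasses [15]. Rosa [19] describes posterior bias through weighted divergences of vector fields, in order to obtain sufficient conditions for BvM. Serra [20] uses stationarity of the prior to prove BvM for a frequency, at regularities above $3/2$.

*Scope.* As in [5], BvM is meant in total variation. Theorem 1 makes no claim about weaker modes of convergence, or about $\sqrt n$-consistency of the marginal posterior.

## 3 Proof of Theorem 1

We use three standard facts.

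First, a multilinear polynomial $W$ of degree at most $k$ in independent fair signs and standard normal variables satisfies $\mathbf EW^4\le9^k(\mathbf EW^2)^2$; see [14, Section 9.1].

Second, the Hölder and Paley–Zygmund inequalities give an absolute constant $c_0\in(0,1/2]$ such that
$$\mathbf EW=0,\quad \mathbf EW^4\le9^{21}(\mathbf EW^2)^2\quad\Longrightarrow\quad \mathbf P\big(W\ge c_0(\mathbf EW^2)^{1/2}\big)\ge c_0.\tag{3}$$

Third, an $L$-Lipschitz function of a Gaussian vector with identity covariance deviates from its mean by more than $Lt$ with probability at most $2e^{-t^2/2}$; see [9].

**Proof of Theorem 1.**

*The random curve.* By Lemma 5 there are integers $m_0\ne m_1$ such that
$$\kappa_p=\int_{\mathbb R}\psi(t)\,\frac d{dt}\big\{\sqrt2\,\psi(2t-m_p)\big\}\,dt\ne0,\qquad p=0,1.$$
Let $\mathcal T$ be the binary tree with root $(j_0,0)$ in which $\lambda=(j,k)$ has the children $\lambda p=(j+1,2k+m_p)$, $p=0,1$. Its level $\mathcal T_j$ consists of $N_j=2^{j-j_0}$ distinct indices, with $|k|\le N_j\max_p|m_p|$.

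Fix $j_0$ so large that all these wavelets are supported in $[-1/8,1/8]$ before periodization. They are then distinct basis elements, and
$$\langle\psi_\lambda,D\psi_{\lambda p}\rangle=-\langle\psi_{\lambda p},D\psi_\lambda\rangle=2^j\kappa_p,\qquad\lambda\in\mathcal T_j.\tag{4}$$

Take independent fair signs $b_\lambda$, for $\lambda\in\mathcal T$, and $c_{jp}$, for $j\ge j_0$ and $p=0,1$. Call them the *seeds*. Give rank $j$ to $b_\lambda$ when $\lambda\in\mathcal T_j$, and rank $j+1$ to $c_{jp}$. Let $\nu_\beta$ be the law of
$$f=\sum_{j\ge j_0}\sum_{\lambda\in\mathcal T_j}\varepsilon_\lambda2^{-j(\beta+1/2)}\psi_\lambda,\qquad \varepsilon_\lambda=\operatorname{sign}\big(b_\lambda+c_{j0}b_{\lambda0}+c_{j1}b_{\lambda1}\big).$$
By (1), these curves are bounded in $C^\beta$. They are nonzero and vanish on an arc of length $3/4$, so their smallest period is 1.

*Reductions.* Let $G$ be the event that BvM holds at $f$, together with contraction at rate $r_n$ in case (ii). Suppose that $\mathbf P(G)>0$. By Lévy's zero-one law, we can choose $j_1>\max(j_0,j_*)$ and values of the seeds of rank less than $j_1$ such that, conditionally on these values,
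$$\mathbf P(G)\ge1-c_0^2/4.$$
These values are frozen from now on. In case (ii), we also pass to a subsequence along which $r_n\le C_0r_n^*$.

Put $\gamma=\min\{1/3,\,1/(4\beta-2)\}$, and let $J$ be the largest integer with $2^J\le C_1n^\gamma$. Here $C_1=1$ in case (i), and $C_1=2^{j_0+8}C_0^2$ in case (ii). Put $\mu_j=\sqrt{2n}\,2^{-j(\beta+1/2)}$. Since $\gamma>1/(2\beta+1)$, we have
$$2^{3J}=O(n),\qquad2^{J(2\beta-1)}=O(\sqrt n),\qquad\mu_J\to0.\tag{5}$$
Write $|v|_j^2=\sum_{\lambda\in\mathcal T_j}v_\lambda^2$ for any sequence $v$.

We now modify the prior twice, preserving (S) and preserving BvM on $G$.

In case (ii), we have $n(r_n^*)^2=n^\gamma$, and the true curve satisfies $|f|_J=o(r_n^*)$. On $G$, the sign-invariant set $\{|\cdot|_J\le2C_0r_n^*\}$ therefore has posterior mass tending to 1. We condition $\pi_n$ on this set.

Next, in both cases, we replace $\pi_n$ by its image under the map that deletes all levels above $M_n$ and sends functions of norm greater than $M_n$ to zero. For fixed $n$, as $M_n\to\infty$, the likelihoods converge in $L^1(\mathbf P_0)$. By dominated convergence, the marginal posteriors converge in total variation, in $\mathbf P_0$-probability. The true laws have densities bounded in $L^2(\mathbf P_0)$ uniformly in the seeds, so this convergence is uniform under them. Hence BvM on $G$ is preserved if $M_n$ grows fast enough.

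The function $\Phi$ in (2) is now smooth and convex, depends on finitely many coordinates, and is even in each coordinate of level at least $j_*$. Its gradient is an average of $u$ over the support of the prior. So in case (ii),
$$|\nabla\Phi|_J^2\le8C_0^2n^\gamma\le N_J/16\quad\text{everywhere.}\tag{6}$$

*Shrinkage factors.* Let $U$ be the diagonal operator with entries $U_\lambda=\varepsilon_\lambda$ on the nodes of $\mathcal T$ of level at least $j_1-1$, and $U_\lambda=1$ elsewhere. Then $\Phi\circ U=\Phi$, and $\mu=\sqrt{2n}\,Uf$ is deterministic.

Call $\lambda$ *free* if $\lambda\in\mathcal T_j$ with $j_1\le j\le J$. For such a node, $\mu_\lambda=\mu_j$. Let $x\sim\mathcal N(\mu,I)$, $g=\nabla\Phi(x)$ and $\ell=\log n$. For free nodes and their levels, define
$$t_\lambda=\tanh(\mu_\lambda x_\lambda),\qquad w_j=\frac1{N_j\mu_j}\sum_{\lambda\in\mathcal T_j}g_\lambda t_\lambda .$$
By convexity and evenness, $g_\lambda$ has the sign of $x_\lambda$ or vanishes. Hence $g_\lambda t_\lambda=|g_\lambda||t_\lambda|$. For $j_1\le j<J$ and $p=0,1$, set
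$$B_{jp}=\sum_{\lambda\in\mathcal T_j}(g_\lambda x_{\lambda p}-g_{\lambda p}x_\lambda),\qquad \bar B_{jp}=\sum_{\lambda\in\mathcal T_j}(g_\lambda x_{\lambda p}-g_{\lambda p}x_\lambda)\,t_\lambda t_{\lambda p}.$$
Lemma 1 below deduces from BvM that $B_{jp}$ is small. Lemma 2 transfers this to $\bar B_{jp}$. Lemma 3 compares $\bar B_{jp}$ with
$$E_{jp}=\sum_{\lambda\in\mathcal T_j}\big(\mu_{j+1}g_\lambda t_\lambda-\mu_jg_{\lambda p}t_{\lambda p}\big).$$

*The contradiction.* Note that
$$E_{j0}+E_{j1}=N_{j+1}\mu_j\mu_{j+1}(w_j-w_{j+1}),\qquad N_{j+1}\mu_j\mu_{j+1}\asymp n2^{-2j\beta}.$$
Put $\bar\mu_j=\mu_j\wedge1$ and $\omega_j=2^{j(2\beta-1)}/\sqrt n$. Lemmas 2 and 3 give a sequence $\eta_n\to0$ and an event of probability at least $1/2-o(1)$ on which (11) below holds and
$$|w_j-w_{j+1}|\lesssim(\eta_n+\ell^9\bar\mu_j^2)\,\omega_j+\ell^{-2}(w_j+w_{j+1}),\qquad j_1\le j<J.\tag{7}$$
By (5), $\sum_{j\le J}\omega_j=O(1)$. Splitting the sum where $\mu_j$ crosses 1 gives
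$$\sum_j\bar\mu_j^2\omega_j\lesssim n^{(2\beta-3)/(4\beta+2)},$$
which is a negative power of $n$. So the first terms on the right of (7) sum to $o(1)$.

Since $j_1$ is fixed and $\mu_{j_1}\asymp\sqrt n$, (11) gives $w_{j_1}=1+o(1)$. There are $O(\ell)$ levels, so iterating (7) yields $w_J\ge1-o(1)$.

Now $|t_\lambda|\le\mu_J|x_\lambda|$ on $\mathcal T_J$, so $N_Jw_J\le|g|_J|x|_J$. Also $|x|_J^2/N_J\to1$ in probability, because $\mu_J\to0$. Thus, with probability at least $1/2-o(1)$, (11) holds and
$$|g|_J^2\ge N_J/2.$$
In case (ii) this contradicts (6). In case (i) we have $2^{3J}\asymp n$, and (11) gives
$$|g|_J\le\mu_J\sqrt{N_J}+\eta_n\sqrt n\,2^{-J}=o(\sqrt{N_J}),$$
again a contradiction. Hence $G$ was a null event. $\square$

The three lemmas are stated in the setting of the preceding proof.

**Lemma 1.** *There is $\eta_n\to0$ such that the event $\Omega_n$ on which*
$$\sum_{j=j_1}^J4^j|g-\mu|_j^2\le\eta_n^2n\qquad\text{and}\qquad|B_{jp}|\le\eta_n\sqrt n\,2^{-j}\quad(j_1\le j<J,\ p=0,1)\tag{8}$$
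*has probability at least $1-c_0/2-o(1)$.*

*Proof.* **Step 1: one increment of the log-posterior.** Given $f$, let $y,z$ be independent $\mathcal N(\sqrt nf,I)$. By (1), the functions $Df$, and all their images under sign changes of coefficients, lie in a fixed compact set $\mathcal K\subset L^2$.

If $\theta_n=o(n^{-1/2})$, then $\sqrt n\,|T_{\theta_n}f-f|\to0$ uniformly. Replacing $z$ by $T_{\theta_n}z$ therefore changes its law by $o(1)$ in total variation. It also changes $\langle d,z\rangle$ by $o_P(1)$, uniformly over fixed $d\in\mathcal K$. We call this replacement a *small translation*.

Let $p_n$ be the posterior density of $\sqrt n\,\theta$, and let $q$ be the density of $\mathcal N(\Delta,\tilde I^{-1})$. Put
$$e_n(s)=\mathbf E\big[\mathbf 1_G\min\{1,|\log p_n(s)-\log q(s)|\}\big].$$
The variable $\inf_{[0,1]}q$ is positive and its law does not depend on $n$. So BvM on $G$ implies $\int_0^1e_n\to0$.

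Choose positive $\rho_n\to0$ with $\int_0^1e_n=o(\rho_n^2)$. There are points $s_n\in[0,\rho_n]$ and $s_n+h\in[2\rho_n,3\rho_n]$ at which $e_n=o(\rho_n)$. Thus $h=h_n\asymp\rho_n\to0$. Put $\delta=h/\sqrt n$ and $S=T_\delta$.

The increment of $\log q$ between the two points is $h\tilde I\Delta+O(h^2)$. After a small translation by $s_n/\sqrt n$, we obtain on $G$
$$\Phi\Big(\frac{y+Sz}{\sqrt2}\Big)-\Phi\Big(\frac{y+z}{\sqrt2}\Big)=\frac h2\langle Df,y-z\rangle+o_P(h).\tag{9}$$

**Step 2: two curves with the same moduli.** Resample independently the seeds of ranks $j_1,\dots,J+1$, and keep the others. Mark the resulting objects with a tilde. Then $\tilde f$ has the same law as $f$, and $\mathbf P(G\cap\tilde G)\ge1-c_0^2/2$.

Now let $y,z$ be independent $\mathcal N(\mu/\sqrt2,I)$, independent of all seeds. Then $(Uy,Uz)$ is a data set for $f$, and $(\tilde Uy,\tilde Uz)$ is one for $\tilde f$. Apply (9) to both, use $\Phi\circ U=\Phi\circ\tilde U=\Phi$, and subtract. With $S_U=USU$ and $d=\tilde UD\tilde f-UDf$, we get on $G\cap\tilde G$
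$$\Phi\Big(\frac{y+S_{\tilde U}z}{\sqrt2}\Big)-\Phi\Big(\frac{y+S_Uz}{\sqrt2}\Big)=\frac h2\langle d,y-z\rangle+o_P(h).$$

Replace $z$ by $S_U^{-1}z$, which amounts to a small translation of $Uz$. Put
$$R=S_{\tilde U}S_U^{-1},\qquad x=(y+z)/\sqrt2,\qquad v=(y-z)/\sqrt2 .$$
The operator $R$ is orthogonal, and $R-I$ has finite rank. The variables $x\sim\mathcal N(\mu,I)$ and $v\sim\mathcal N(0,I)$ are independent of each other and of the seeds. The last relation becomes
$$\Phi\big(x+\tfrac12(R-I)(x-v)\big)-\Phi(x)=\frac h{\sqrt2}\langle d,v\rangle+o_P(h).$$
By compactness of $\mathcal K$, uniformly in the seeds,
$$(R^{\top}-I)\mu=S_U(S_{\tilde U}^{-1}-I)\mu+(S_U-I)\mu=-\sqrt2\,h\,d+o(h).$$
Since $\Phi$ lies above its tangent plane at $x$, it follows that on $G\cap\tilde G$
$$Q:=\langle g,(R-I)x\rangle-\langle g-\mu,(R-I)v\rangle\le o_P(h).\tag{10}$$

**Step 3: from a one-sided bound to a variance bound.** Let $\mathcal A$ be generated by $x$ and the seeds of rank greater than $J+1$. Given $\mathcal A$, the operators $U$ and $\tilde U$ are independent with the same law. Put
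$$\bar S=\mathbf E[S_U\mid\mathcal A],\qquad H=I-\mathbf E[R\mid\mathcal A]=I-\bar S\bar S^{\top}.$$
As $R$ is orthogonal, $2H=\mathbf E[(R-I)(R-I)^{\top}\mid\mathcal A]$. So $H$ is nonnegative and has finite rank, and $\langle\mu,H\mu\rangle=O(h^2)$.

The entries of $S_{\tilde U}-S_U$ are at most twice those of $S-I$ in modulus. They vanish unless the row or the column is a node of $\mathcal T$ of level at most $J+1$. Since $|(S^{\pm1}-I)\psi_\lambda|\lesssim\delta2^j$, we get from (5)
$$\operatorname{tr}H=\tfrac12\mathbf E\big[\|S_{\tilde U}-S_U\|_{HS}^2\mid\mathcal A\big]\lesssim\delta^22^{3J}=O(h^2).$$
The operator $H$ is independent of $x$, so $\langle x,Hx\rangle=O_P(h^2)$.

Let $\sigma^2=\operatorname{Var}(Q\mid\mathcal A)$. The two terms of $Q$ are conditionally uncorrelated, and the second has conditional mean zero. Therefore
$$\sigma^2\ge2\langle g-\mu,H(g-\mu)\rangle,\qquad|\mathbf E[Q\mid\mathcal A]|=|\langle g,Hx\rangle|\le(\sigma+h)\,O_P(h),$$
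where the last bound is the Cauchy–Schwarz inequality for $H$.

Each $\varepsilon_\lambda$ is a function of five seeds. So, given $\mathcal A$, the variable $Q$ is a multilinear polynomial of degree at most 21 in finitely many seeds and standard normal variables. By (3),
$$\mathbf P\big(Q\ge\mathbf E[Q\mid\mathcal A]+c_0\sigma\bigm|\mathcal A\big)\ge c_0.$$
By (10), there is $\eta_n\to0$ with $\mathbf P(Q>\eta_nh)\le c_0^2/2+o(1)$. Hence $\mathbf E[Q\mid\mathcal A]+c_0\sigma\le\eta_nh$ with probability at least $1-c_0/2-o(1)$. Since $h\to0$, the conditional mean can be absorbed. After enlarging $\eta_n$, we have $\sigma\le\eta_nh$ with probability at least $1-c_0/2-o(1)$.

**Step 4: the first bound in (8).** Let $\lambda\in\mathcal T_j$ be free, and let $\lambda'\ne\lambda$ be any index. We can reverse $U_\lambda$ while keeping $U_{\lambda'}$ fixed, as follows.

- If $\lambda'$ is neither the parent nor a child of $\lambda$, reverse $b_\lambda,b_{\lambda0},b_{\lambda1}$.
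- If $\lambda=\lambda'p$, reverse these three seeds and $c_{j-1,p}$.
- If $\lambda'=\lambda p$, reverse $b_\lambda$, $b_{\lambda(1-p)}$ and $c_{jp}$.

Only seeds of ranks $j_1,\dots,J+1$ are involved, so $\mathbf E[U_\lambda U_{\lambda'}\mid\mathcal A]=0$. Writing $S_{\lambda,\lambda'}=\langle\psi_\lambda,S\psi_{\lambda'}\rangle$, we obtain
$$\bar S\psi_\lambda=\bar S^{\top}\psi_\lambda=S_{\lambda,\lambda}\psi_\lambda.$$
Since $\delta2^J\to0$, we have $1-S_{\lambda,\lambda}=|(S-I)\psi_\lambda|^2/2\asymp\delta^24^j$. Thus each free $\psi_\lambda$ is an eigenvector of $H$, with eigenvalue of order $\delta^24^j$. It follows that
$$\delta^2\sum_{j=j_1}^J4^j|g-\mu|_j^2\lesssim\sigma^2,$$
which gives the first bound.

**Step 5: the second bound in (8).** Let $j_1\le j<J$. We claim that $\mathbf E[c_{jp}U_\lambda U_{\lambda'}\mid\mathcal A]$ equals $1/4$ if the pair consists of a node of $\mathcal T_j$ and its child $p$, and vanishes otherwise.

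The expectation vanishes unless the indices differ and one of them, say $\lambda$, lies in $\mathcal T_j$. In that case the reversal of Step 4 keeps $c_{jp}$ fixed, unless $\lambda'=\lambda p$. Finally, given $b_{\lambda p}$ and all the seeds $c$, the signs $U_\lambda$ and $U_{\lambda p}$ are independent, with means $c_{jp}b_{\lambda p}/2$ and $b_{\lambda p}/2$. This proves the claim.

Consequently
$$\mathbf E[\tilde c_{jp}Q\mid\mathcal A]=\frac14\sum_{\lambda\in\mathcal T_j}\big(g_\lambda S_{\lambda,\lambda p}S_{\lambda p,\lambda p}\,x_{\lambda p}+g_{\lambda p}S_{\lambda p,\lambda}S_{\lambda,\lambda}\,x_\lambda\big),$$
and the left side is at most $\sigma$ in modulus. By (4) and Taylor's formula, the right side equals $\delta2^j\kappa_pB_{jp}/4$, up to an error bounded by a constant times
$$\delta^2\Big(\sum_{i=j_1}^J4^i|g|_i^2\Big)^{1/2}\Big(\sum_{i=j_1}^J4^i|x|_i^2\Big)^{1/2}.$$
When $\sigma\le\eta_nh$, the first sum is $O(n)$ by Step 4. The second has expectation $O(n+2^{3J})=O(n)$. So the error is $O_P(h^2)$, uniformly in $j$ and $p$. Dividing by $\delta 2^j$ and enlarging $\eta_n$ completes the proof. $\square$

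**Lemma 2.** *There is an event $\Omega_n'$ of probability at least $1/2-o(1)$ on which*
$$\max_{\lambda\ \mathrm{free}}\big||x_\lambda|-\mu_\lambda\big|\le\ell,\qquad\sum_{j=j_1}^J4^j\sum_{\lambda\in\mathcal T_j}(|g_\lambda|-\mu_j)^2\le\eta_n^2n,\tag{11}$$
*and $|\bar B_{jp}|\lesssim(\eta_n+\ell^5\bar\mu_j^2)\sqrt n\,2^{-j}$ for $j_1\le j<J$ and $p=0,1$.*

Since $|\mu|_j\lesssim\sqrt n\,2^{-j\beta}$, (11) implies, for a constant $C_2$,
$$|g|_j+|g|_{j+1}\le L_j:=C_2\sqrt n\,2^{-j}.\tag{12}$$

*Proof.* Let $\mathcal B$ be generated by the moduli of the free coordinates of $x$ and by all its other coordinates. The moduli $|g_\lambda|$ are $\mathcal B$-measurable. Given $\mathcal B$, the signs of the free $x_\lambda$ are independent, with means $|t_\lambda|$. Therefore
$$B_{jp}=\sum_{\lambda\in\mathcal T_j}\operatorname{sign}(x_\lambda x_{\lambda p})\,\big(|g_\lambda x_{\lambda p}|-|g_{\lambda p}x_\lambda|\big)$$
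is conditionally a sum of independent terms, with mean $\bar B_{jp}$.

Let $\Omega_n'$ be the event that $\mathbf P(\Omega_n\mid\mathcal B)>1-c_0$ and that the first inequality in (11) holds. By Lemma 1, Markov's inequality and a Gaussian tail bound, $\mathbf P(\Omega_n')\ge1/2-o(1)$. The second inequality in (11) is $\mathcal B$-measurable and is implied by (8), so it holds on $\Omega_n'$. We now work on this event.

Suppose first that $\mu_j\le\ell^{-2}$. Then $|t_\lambda|\le1/2$ on $\mathcal T_j$ for large $n$, so the signs in the last display have variance at least $3/4$. Expanding the fourth moment shows that (3) applies conditionally to $\pm(B_{jp}-\bar B_{jp})$. Each of the events $\{B_{jp}\ge\bar B_{jp}\}$ and $\{B_{jp}\le\bar B_{jp}\}$ therefore meets $\Omega_n$ with positive conditional probability. Hence $|\bar B_{jp}|\le\eta_n\sqrt n\,2^{-j}$.

Suppose next that $\mu_j>\ell^{-2}$. We have
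$$(1-t_\lambda^2t_{\lambda p}^2)(x_\lambda^2+x_{\lambda p}^2)\lesssim\ell^2.$$
If $\mu_{j+1}\le2\ell$, this follows directly from (11). Otherwise the first factor is $O(e^{-\mu_{j+1}^2})$ and the second is $O(\mu_{j+1}^2)$. By (12), the conditional variance of $B_{jp}$ is thus $O(\ell^2L_j^2)$. Since $\mathbf P(\Omega_n\mid\mathcal B)>1/2$, Chebyshev's inequality gives $|\bar B_{jp}|\lesssim\ell L_j\le\ell^5\bar\mu_j^2L_j$. $\square$

**Lemma 3.** *On $\Omega_n'$, outside an event of probability $o(1)$, we have for all $j_1\le j<J$ and $p=0,1$*
$$|\bar B_{jp}-E_{jp}|\lesssim\ell^9\bar\mu_j^2L_j+\ell^{-2}N_j\mu_j^2(w_j+w_{j+1}).$$

*Proof.* We show that $\bar B_{jp}-E_{jp}$ is the derivative of $\Phi$ along a flow that preserves the law of the moduli of $x$.

Fix $j$ and $p$, put $\Lambda=\mathcal T_j\cup\mathcal T_{j+1}$, and condition on the coordinates outside $\Lambda$. Regard $t_\lambda$ and $a_\lambda=x_\lambda t_\lambda-\mu_\lambda$ as functions of $x_\lambda$. Define a vector field $V$ on $\mathbb R^\Lambda$ by
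$$V_\lambda=t_\lambda a_{\lambda p},\qquad V_{\lambda p}=-t_{\lambda p}a_\lambda,\qquad V_{\lambda(1-p)}=0\qquad(\lambda\in\mathcal T_j).$$
Then $\langle g,V\rangle=\bar B_{jp}-E_{jp}$. The field is smooth and has linear growth, so it has a global flow $x(s)$, with $x(0)=x$.

The symmetrized density of $x_\lambda$ is $\varrho_\lambda(r)\propto e^{-r^2/2}\cosh(\mu_\lambda r)$. It satisfies $(t_\lambda\varrho_\lambda)'=-a_\lambda\varrho_\lambda$. Hence $\operatorname{div}(V\prod_\Lambda\varrho_\lambda)=0$, and the flow preserves $\prod_\Lambda\varrho_\lambda$. The flow also commutes with sign changes, because $t_\lambda$ is odd and $a_\lambda$ is even. So the vector of moduli of $x(s)$ has the same law for every $s$.

Next we bound the curvature of the flow. On the region $||x_\lambda|-\mu_\lambda|\le2\ell$, we have
$$\max\{|t_\lambda|,\,|t_\lambda'|,\,|a_\lambda|,\,|a_\lambda'|\}\le M:=C_3\bar\mu_j\ell^2\qquad(\lambda\in\Lambda)$$
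for a constant $C_3$. To see this, note first that $|a_\lambda'|\le2|t_\lambda|$ everywhere.

- If $\mu_\lambda\le1$, use $|t_\lambda|\le\mu_\lambda|x_\lambda|$ and $t_\lambda'\le\mu_\lambda$.
- If $\mu_\lambda>1$, use $|t_\lambda|\le1$ and $|a_\lambda|\le2\ell+|x_\lambda|(1-|t_\lambda|)\le2\ell+1$. Also $t_\lambda'\le4\ell$ when $\mu_\lambda\le4\ell$, and $t_\lambda'\le4\mu_\lambda e^{-\mu_\lambda^2}$ otherwise.

Start from a point satisfying (11), and let $|s|\le M^{-2}$. Each coordinate has speed at most $M^2$, so it moves by at most 1 and stays in the region. Along the flow, $|dt_\lambda/ds|\le M^2|t_\lambda|$ and $|d^2x_\lambda/ds^2|\le2M^3|t_\lambda|$. The first inequality shows that $|t_\lambda|$ grows by at most a factor $e$. Therefore, with $V$ and $t$ evaluated at the starting point,
$$|x_\lambda(s)-x_\lambda-sV_\lambda|\le3s^2M^3|t_\lambda|.\tag{13}$$

Let $\Psi$ be the supremum of those tangent planes of $\Phi$ on $\mathbb R^\Lambda$ whose slope has norm at most $L_j$. If there are none, (12) never holds and there is nothing to prove. Otherwise $\Psi$ is finite, $L_j$-Lipschitz, and even in each coordinate. At a point satisfying (12), we have $\Psi(x)=\Phi(x)$ and
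$$\langle g,x(s)-x\rangle\le\Psi(x(s))-\Psi(x).$$

Take $s=\ell^{-4}M^{-2}$. The three variables $\Psi(x)$ and $\Psi(x(\pm s))$ have the same law. By Gaussian concentration, they all lie within $\ell L_j$ of their common mean, except with probability at most $6e^{-\ell^2/2}$. Applying the last inequality at $\pm s$ and using (13), we obtain
$$|\langle g,V\rangle|\le\frac{2\ell L_j}s+3sM^3\sum_{\lambda\in\Lambda}g_\lambda t_\lambda\lesssim\ell^9\bar\mu_j^2L_j+\ell^{-2}\bar\mu_jN_j\mu_j(w_j+w_{j+1}).$$
A union bound over the $O(\ell)$ pairs $(j,p)$ finishes the proof. $\square$

## 4 Appendix: Gaussian priors and a property of wavelets

Suppose that $\pi_n$ is centred Gaussian with covariance $\Gamma_n$, and put $A=2n\Gamma_n(I+2n\Gamma_n)^{-1}$. Then $\Phi(x)=\langle x,Ax\rangle/2$ up to a constant. Given $\theta$, the posterior law of $u$ is $\mathcal N(Ax_\theta,A)$.

**Lemma 4.** *Let $f_0\in\mathcal F\cap H^1$ have smallest period 1. Let $K=K_n\to\infty$, with $K^3=o(n)$. Suppose that $A\to I$ strongly, both in $L^2$ and in $H^1$, and that*
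$$\operatorname{tr}A\lesssim K,\qquad\|DA\|_{HS}^2\lesssim K^3,\qquad\sqrt n\,\langle Af_0,Df_0\rangle\to0.\tag{14}$$
*Then BvM holds at $f_0$. If also $|(I-A)f_0|^2\lesssim K/n$, the posterior contracts at any rate $r_n\gg\sqrt{K/n}$.*

*Proof.* Write $y=\sqrt nf_0+\xi$ and $z=\sqrt nf_0+\zeta$. Then $x_\theta=\mu_\theta+\xi_\theta$, where
$$\mu_\theta=\sqrt{n/2}\,(f_0+T_\theta f_0),\qquad\xi_\theta=(\xi+T_\theta\zeta)/\sqrt2 .$$
Call a process $\chi$ *negligible* if $\sup_{|\theta|\le2\tau}|\chi(\theta)-\chi(0)|/(1+n\theta^2)\to0$ in probability. This supremum is at most $\int|\chi'(\theta)|(1+n\theta^2)^{-1}d\theta$. So it suffices that $\mathbf E|\chi'(\theta)|=o(\sqrt n)$ uniformly in $\theta$. We treat the three terms of $\langle x_\theta,Ax_\theta\rangle/2$ in turn.

The term $\langle\xi_\theta,A\xi_\theta\rangle/2$ is a constant plus a centred Gaussian chaos of order two. The derivative of its kernel in $\theta$ has Hilbert–Schmidt norm $O(\|DA\|_{HS})=o(\sqrt n)$. So this term is negligible.

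For the linear term, the derivative of $\langle(I-A)\mu_\theta,\xi_\theta\rangle$ is centred. Its standard deviation is at most a constant times $|(I-A)\partial_\theta\mu_\theta|+|D(I-A)\mu_\theta|$. This is $o(\sqrt n)$ uniformly, because the translates of $f_0$ form a compact subset of $H^1$. Moreover, up to a term free of $\theta$,
$$\langle\mu_\theta,\xi_\theta\rangle=\tfrac{\sqrt n}2\big(\langle T_\theta f_0,\xi\rangle+\langle T_{-\theta}f_0,\zeta\rangle\big).$$
After subtracting $\sqrt n\,\theta\tilde I\Delta$, the derivative has standard deviation $O(\sqrt n\,|T_\theta Df_0-Df_0|)$. The difference is negligible, by the integral bound and dominated convergence.

For the deterministic term, put $d_\theta=T_\theta f_0-f_0$. Up to a constant,
$$\tfrac12\langle\mu_\theta,A\mu_\theta\rangle=-\tfrac n4|d_\theta|^2-n\langle(I-A)f_0,d_\theta\rangle-\tfrac n4\langle d_\theta,(I-A)d_\theta\rangle.$$
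The last term is $o(n\theta^2)$ uniformly, since the set $\{d_\theta/\theta\}$ is relatively compact in $L^2$. As $\langle f_0,Df_0\rangle=0$, Taylor's formula gives
$$\langle(I-A)f_0,d_\theta\rangle=-\theta\langle Af_0,Df_0\rangle+O\big(\theta^2|D(I-A)f_0|\big).$$
So the middle term is negligible by (14).

The log-posterior density of $s=\sqrt n\,\theta$ is therefore, up to a constant,
$$s\tilde I\Delta-\tfrac n4|d_{s/\sqrt n}|^2+o_P(1+s^2),$$
uniformly in $s$. The quantity $n|d_{s/\sqrt n}|^2/4$ tends to $\tilde Is^2/2$. It is also at least $cs^2$ on the whole range, for some $c>0$, because $2\tau<1$ and $f_0$ has smallest period 1. BvM follows by dominated convergence.

In particular the posterior concentrates on $|\theta|\le\sqrt{K/n}$. On this interval,
$$\mathbf E\sup_\theta|Ax_\theta-\mu_0|\lesssim\sqrt n\,|(I-A)f_0|+\sqrt K+\sqrt{\operatorname{tr}A}+\sqrt{K/n}\,\|DA\|_{HS}\lesssim\sqrt K.$$
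The conditional posterior covariance of $u$ has trace $O(K)$. Markov's inequality now gives the contraction rate. $\square$

**Proof of Theorem 2.** In (i), put $K=n^{1/(2\alpha+1)}$. In (ii), put $K=K_n=n^{1/(4\beta-2)}\min\{r_n/r_n^*,\log n\}$. In both cases $n^{1/(4\beta-2)}\ll K\ll n^{1/3}$. The operator $A$ multiplies level $j$ by a nonincreasing factor $a_j\in[0,1]$, with
$$a_j\lesssim(K/2^j)^3,\qquad1-a_j\lesssim(2^j/K)^3 .$$
Together with (1), this gives the strong convergence of $A$, the first two bounds in (14), and $|(I-A)f_0|^2\lesssim K^{-2\beta}\lesssim K/n$.

It remains to bound the bias. Let $F_j$ be the part of $f_0$ at level $j$. By (1),
$$|\langle F_i,DF_j\rangle|\lesssim\|F_i\|_{H^2}\|F_j\|_{H^{-1}}\lesssim2^{i(2-\beta)-j(1+\beta)}.$$
Since $D$ is antisymmetric,
$$|\langle Af_0,Df_0\rangle|=\Big|\sum_k(a_k-a_{k+1})\sum_{i\le k<j}\langle F_i,DF_j\rangle\Big|\lesssim\sum_k(1-a_{k+1})2^{k(1-2\beta)}\lesssim K^{1-2\beta}.$$
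This is $o(n^{-1/2})$. In (ii) we also have $\sqrt{K/n}=o(r_n)$. So Lemma 4 proves (i) and (ii).

In (iii), put $K=n^{1/(2\alpha+1)}$. The operator $A$ multiplies harmonic $k$ by a factor obeying the same bounds, with $k$ in place of $2^j$. It is symmetric and commutes with $D$, so $\langle Af_0,Df_0\rangle=0$. If $f_0\in\mathcal C^\alpha$, then $|(I-A)f_0|^2\lesssim K^{-2\alpha}=K/n$. Lemma 4 applies again. $\square$

**Lemma 5.** *The integral $\int_{\mathbb R}\psi'(t)\psi(2t-m)\,dt$ is nonzero for at least two integers $m$.*

*Proof.* The sequence $d_m=\int\varphi'(t)\psi(t-m)\,dt$ has finite support. Suppose that it vanishes identically. For every $j\ge0$, the function $\varphi$ is a finite combination of the $\varphi(2^j\cdot-k)$. So $\varphi'$ is orthogonal to all wavelets on $\mathbb R$ of nonnegative level. Having compact support, it is then a finite combination of integer translates of $\varphi$. This means that $i\omega\hat\varphi(\omega)=P(\omega)\hat\varphi(\omega)$ for a trigonometric polynomial $P$. That is impossible, since $\hat\varphi$ does not vanish near 0. Hence $d\ne0$.

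Write $\psi=\sum_kq_k\varphi(2\cdot-k)$. The sequence $q$ is nonzero and finitely supported, and $\sum_kq_k=0$ because $\int\psi=0$. The integrals in the statement form the convolution $q*d$. A convolution of nonzero finitely supported sequences is nonzero. This one has sum zero, so it has at least two nonzero terms. $\square$
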